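# How Douglas-Rachford Splitting and ADMM Depend on the Step-Size and the Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—Step-sizes and metrics for Douglas-Rachford splitting and ADMM are usually selected by optimizing a rate bound over a class of problems. We ask how the true iteration count of one fixed problem can depend on them. On every convex problem with a primal-dual solution, changing the step-size by a factor $\theta$ changes the number of iterations needed to halve the error by at most a factor $5\theta$. No smoothness, strong convexity, or error bound is assumed. Up to scale and universal constants, this is the only restriction: every curve with slope between $-1$ and $1$ on logarithmic axes occurs. We also show that some power of two is within a factor four of the best iteration count, and that global convergence of Peaceman-Rachford splitting holds for all step-sizes or for none. For the metric, the answer is different. A relative change of size $\epsilon$ can turn $N$ iterations into order $N+\epsilon^2N^2$, and no more. This loss occurs already for quadratic problems with two penalty parameters. Finally, we prove a two-sided guarantee for the pseudo condition number heuristic of Giselsson and Boyd.**

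## I. INTRODUCTION

Consider the problem

$$\text{minimize}\quad f(x)+g(x) \tag{1}$$

with $f$ and $g$ proper, closed, and convex. Standard methods for it are Douglas-Rachford and Peaceman-Rachford splitting [2] and their dual form, the alternating direction method of multipliers (ADMM) [3]. Their speed depends on a step-size $\gamma$ and on a metric.

For $\sigma$-strongly convex and $\beta$-smooth $f$, Giselsson and Boyd [1] obtained the rate $(\sqrt{\beta/\sigma}-1)/(\sqrt{\beta/\sigma}+1)$ and selected the metric that minimizes $\beta/\sigma$. For other problems they proposed a heuristic. They tested it by plotting the iteration count of a control problem against $\gamma$, in two metrics [1, Fig. 5]. We call such a plot a *tuning curve*. In this paper, we ask which tuning curves are possible.

Most of the available theory describes the worst case over a class of problems [1], [4], [5], [6]. Such bounds say little about the tuning curve of a given problem, which may lie far below them. Exact curves are known for special quadratic problems [7], and the local rate does not depend on $\gamma$ for nondegenerate polyhedral problems [8]. For general problems, linear rates follow from error bounds [9], [10], and for averaged iterations an error bound is also necessary [9]. This allows a rate to be moved from one step-size to another, but it squares the iteration count, and it does not cover Peaceman-Rachford splitting.

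We show in Theorem 1 that no squaring takes place for convex functions, and in Theorem 2 that the resulting restriction on tuning curves is the only one. Theorem 3 shows that squaring does take place if the step-size is replaced by a metric, or the subdifferentials by general monotone operators. Throughout, iteration counts are for a fixed problem and the worst starting point within a given distance of the fixed-point set.

### A. Notation

Let $\mathcal H$ be a real Hilbert space and $\Gamma_0(\mathcal H)$ the set of proper, closed, convex functions on it. The conjugate of $h$ is $h^*$, and $\iota_C$ is the indicator function of $C$. A *metric* is a bounded, self-adjoint, strongly positive operator $M$, and $\|x\|_M^2=\langle x,Mx\rangle$. For two step-sizes we write $\theta=\theta(\gamma,\gamma')=\max(\gamma/\gamma',\gamma'/\gamma)$.

## II. THE ITERATION AND ITS RATE

In this section, we define the iteration and the quantities that measure its speed. We assume throughout that $f,g\in\Gamma_0(\mathcal H)$ and that the set of primal-dual solutions

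$$\mathcal S:=\{(\bar x,\bar u)\mid \bar u\in\partial f(\bar x),\ -\bar u\in\partial g(\bar x)\}$$

is nonempty.

Let $h\in\Gamma_0(\mathcal H)$. Every $z$ can be written uniquely as $z=x+M^{-1}a$ with $a\in\partial h(x)$. The proximal operator and its reflection are

$$\mathrm{prox}^M_h(z)=x,\qquad R^M_hz=x-M^{-1}a .$$

Both are nonexpansive in $\|\cdot\|_M$ [11]. For a fixed $\alpha\in(0,1]$, generalized Douglas-Rachford splitting iterates

$$T_M:=(1-\alpha)\mathrm{Id}+\alpha R^M_gR^M_f .\tag{2}$$

Douglas-Rachford splitting is $\alpha=\frac12$ and Peaceman-Rachford splitting is $\alpha=1$. The fixed-point set of $T_M$ is the closed convex set $\{\bar x+M^{-1}\bar u\mid(\bar x,\bar u)\in\mathcal S\}$. We denote the $\|\cdot\|_M$-distance to it by $d_M$.

The step-size $\gamma$ corresponds to $M=\gamma^{-1}\mathrm{Id}$, and we then write $\gamma$ in place of $M$. Since the inner product of $\mathcal H$ is arbitrary, results on step-sizes apply to every ray of metrics $\gamma^{-1}M_0$.

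**Definition 1 (Rates):** Fix a radius $r\in(0,\infty]$. The *$k$-step rate* is

$$\rho_k(M):=\sup\left\{\frac{d_M(T_M^kz)}{d_M(z)}\ \middle|\ 0<d_M(z)\le r\right\},$$

with $\sup\emptyset=0$. We also define

$$s_k(M):=\frac{1+\rho_k(M)}{1-\rho_k(M)},\qquad N(M):=\min\{k\ge1\mid\rho_k(M)\le\tfrac12\},$$

both possibly infinite. We call $N$ the *halving time*.

The iteration does not increase $d_M$, so $\rho_k\le1$ and $\rho_{k+l}\le\rho_k\rho_l$. Hence $N\lceil\log_2(1/\varepsilon)\rceil$ iterations give relative accuracy $\varepsilon$. In this notation, the rate in [1] reads $s_1\le\sqrt{\beta/\sigma}$.

The following structure of $\mathcal S$ is known [12].

**Proposition 1:** We have $\mathcal S=X\times U$, where $(X-X)\perp(U-U)$.

*Proof.* By the Fenchel-Young inequality, $[f(x)+g(x)]+[f^*(u)+g^*(-u)]\ge0$, with equality exactly on $\mathcal S$. So $\mathcal S$ is the product of the sets of minimizers of the two brackets. For two points of $\mathcal S$, monotonicity of $\partial f$ gives $\langle x-x',u-u'\rangle\ge0$, and monotonicity of $\partial g$ gives the reverse inequality. □

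**Definition 2 (Centering):** To *center* the problem at $(\bar x,\bar u)\in\mathcal S$ is to replace $f$ and $g$ by

$$f(\bar x+\cdot)-f(\bar x)-\langle\bar u,\cdot\rangle\qquad\text{and}\qquad g(\bar x+\cdot)-g(\bar x)+\langle\bar u,\cdot\rangle .$$

Centering subtracts $\bar x+M^{-1}\bar u$ from the iterates. In a centered problem, $(0,0)\in\mathcal S$ and the functions $f,g,f^*,g^*$ are nonnegative.

## III. COUPLED ITERATIONS

In this section, we run two iterations side by side and show that one cannot stall while the other makes progress. For $c\in(0,1]$, we use the convex quadratic form

$$V_c(w,w'):=\|w\|^2+\|w'\|^2-2c\langle w,w'\rangle=\|w'-cw\|^2+(1-c^2)\|w\|^2 .\tag{3}$$

It is symmetric in its arguments, and we apply it to both vectors and real numbers.

**Definition 3 (Coupling):** Let $T$ and $T'$ be two iterations of the form (2), with distance functions $d$ and $d'$. Then $T'$ is *$c$-coupled* to $T$ if, for every $z'$ and every $t\in[0,1]$, there is a $z$ with $d(z)\le t\,d'(z')$ and

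$$V_c\big(d(T^kz),\,d'(T'^kz')\big)\le V_c(t,1)\,d'(z')^2\qquad\text{for all }k.\tag{4}$$

**Proposition 2:** Suppose that $T'$ is $c$-coupled to $T$, and let $\Lambda=(1+\sqrt{1-c^2})^2/c^2$. Then:

1. $s_k'\le\Lambda s_k$ for all $k$.
2. $N'\le\lceil1.04\,\Lambda\rceil N$.
3. If $T$ converges strongly from every starting point, then so does $T'$.

*Proof.* 1) Let $\rho=\rho_k$. Take $z'$ with $0<d'(z')\le r$ and put $p=d'(T'^kz')/d'(z')$. We may assume $\rho<p\le1$. Apply Definition 3 with

$$t=c\,\frac{1-p\rho}{1-\rho^2}\in(0,1].$$

Then $y:=d(T^kz)/d'(z')\le\rho t$, and $\rho t\le cp$ because $\rho\le p$. Since $V_c(\cdot,p)$ decreases on $[0,cp]$, (4) gives $V_c(\rho t,p)\le V_c(y,p)\le V_c(t,1)$. That is,

$$0\le(1-\rho^2)t^2-2c(1-p\rho)t+1-p^2=1-p^2-\frac{c^2(1-p\rho)^2}{1-\rho^2}.$$

Hence $p<1$ and

$$\cosh(\operatorname{artanh}p-\operatorname{artanh}\rho)=\frac{1-p\rho}{\sqrt{(1-p^2)(1-\rho^2)}}\le\frac1c .$$

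The claim follows since $s_k=e^{2\operatorname{artanh}\rho}$ and $\Lambda=e^{2\operatorname{arcosh}(1/c)}$.

2) If $N<\infty$, then $s_N\le3$, so $\rho_N'\le(3\Lambda-1)/(3\Lambda+1)\le e^{-2/(3\Lambda)}$. Thus $\rho'_{mN}\le\frac12$ when $m\ge\frac32\Lambda\ln2$, and $\frac32\ln 2<1.04$.

3) Let $d'(T'^kz')\downarrow\ell$. Apply Definition 3 at the point $T'^mz'$ with $t=c$, and let $k\to\infty$. This gives $\ell^2\le(1-c^2)\,d'(T'^mz')^2$. Letting $m\to\infty$ gives $\ell=0$. A Fejér monotone sequence whose distance to the fixed-point set tends to zero converges strongly [11, Ch. 5]. □

The next result is the key step. We write $\hat R_h^\gamma w:=\gamma^{-1/2}R_h^\gamma(\gamma^{1/2}w)$ for the reflection in the variable $w=z/\sqrt\gamma$.

**Proposition 3:** Suppose that $h\in\Gamma_0(\mathcal H)$, $h\ge0$, and $h^*\ge0$. Let $c=\theta(\gamma,\gamma')^{-1/2}$. Then, for all $w$ and $w'$,

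$$V_c(\hat R_h^\gamma w,\hat R_h^{\gamma'}w')\le V_c(w,w').$$

*Proof.* By symmetry, assume $\gamma'=\theta\gamma$. Write $w=x/\sqrt\gamma+\sqrt\gamma\,a$ with $a\in\partial h(x)$, so that $\hat R_h^\gamma w=x/\sqrt\gamma-\sqrt\gamma\,a$. Do the same for $w'$ and $\gamma'$. One quarter of the decrease in $V_c$ equals

$$\langle x,a\rangle+\langle x',a'\rangle-c\sqrt\theta\,\langle x,a'\rangle-\frac c{\sqrt\theta}\langle x',a\rangle .$$

Use the Fenchel-Young equality in the first two terms and the inequality in the last two. This gives the lower bound

$$\big(1-c\sqrt\theta\big)\big[h(x)+h^*(a')\big]+\Big(1-\frac c{\sqrt\theta}\Big)\big[h(x')+h^*(a)\big].\tag{5}$$

All four function values are finite. The first term is zero and the second is nonnegative. □

When solutions are not unique, the two iterations may approach different ones. The following result handles this.

**Proposition 4:** In a centered problem, with $c=\theta(\gamma,\gamma')^{-1/2}$, all $z$ and $z'$ satisfy

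$$V_c\big(d_\gamma(z),d_{\gamma'}(z')\big)\le V_c\big(z/\sqrt\gamma,\ z'/\sqrt{\gamma'}\big).$$

*Proof.* Let $K$ be a set that contains $0$, and put $e=\operatorname{dist}(v,K)$ and $e'=\operatorname{dist}(v',cK)$. Then $\|v\|\ge e$. Also $\|v'-cv\|\ge|e'-ce|$, since $\operatorname{dist}(cv,cK)=ce$. So (3) gives

$$V_c(v,v')\ge V_c(e,e').\tag{6}$$

Assume $\gamma'=\theta\gamma$. Split $w=z/\sqrt\gamma$ as $w_1+w_2$ along the closed span of $X$ and its orthogonal complement. The latter contains $U$ by Proposition 1. Therefore $d_\gamma(z)^2=e_1^2+e_2^2$, where

$$e_1=\operatorname{dist}(w_1,X/\sqrt\gamma),\qquad e_2=\operatorname{dist}(w_2,\sqrt\gamma\,U).$$

Define the primed quantities likewise. Since $X/\sqrt{\gamma'}=cX/\sqrt\gamma$, (6) applies to $(w_1,w_1')$. Since $\sqrt\gamma\,U=c\sqrt{\gamma'}\,U$, it applies to $(w_2',w_2)$. Add the two inequalities and use $e_1e_1'+e_2e_2'\le d_\gamma(z)d_{\gamma'}(z')$. □

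## IV. STEP-SIZE SELECTION

We can now state the main result.

**Theorem 1:** Suppose that $f,g\in\Gamma_0(\mathcal H)$ and $\mathcal S\ne\emptyset$. Let $\alpha\in(0,1]$, $r\in(0,\infty]$, and $\gamma,\gamma'>0$. Then $T_{\gamma'}$ is $\theta^{-1/2}$-coupled to $T_\gamma$. In particular, for every $k$,

$$s_k(\gamma')\le\big(\sqrt\theta+\sqrt{\theta-1}\big)^2s_k(\gamma)\le(4\theta-2)\,s_k(\gamma).\tag{7}$$

*Proof.* Let $c=\theta^{-1/2}$. Given $z'$ and $t$, center the problem at a solution for which $\bar x+\gamma'\bar u$ is the fixed-point nearest to $z'$. Then $w'=z'/\sqrt{\gamma'}$ has norm $d_{\gamma'}(z')$. Choose $z=\sqrt\gamma\,w$ with $w=tw'$. Then $d_\gamma(z)\le t\,d_{\gamma'}(z')$ and $V_c(w,w')=V_c(t,1)\,d_{\gamma'}(z')^2$.

By Proposition 3, neither pair of reflections increases $V_c$. By convexity of $V_c$, neither does the averaged step (2). Hence

$$V_c\big(T_\gamma^kz/\sqrt\gamma,\ T_{\gamma'}^kz'/\sqrt{\gamma'}\big)\le V_c(w,w').$$

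Proposition 4 gives (4), and Proposition 2 gives (7). □

**Corollary 1:** Under the same assumptions:

1. $N(\gamma')\le5\theta N(\gamma)$.
2. $\min_{j\in\mathbb Z}N(2^j)\le4\inf_{\gamma>0}N(\gamma)$.
3. If the iteration converges strongly from every starting point for one step-size, then it does so for all step-sizes.
4. Let $R>0$. Suppose that $k$ steps of $T_\gamma$ map $\{d_\gamma\le R/\sqrt\theta\}$ into $\{d_\gamma\le R/(4\sqrt\theta)\}$. Then at most $12\theta k$ steps of $T_{\gamma'}$ are needed to map $\{d_{\gamma'}\le R\}$ into $\{d_{\gamma'}\le R/2\}$.

*Proof.* Items 1–3 follow from Proposition 2. For item 2, note that the nearest power of two has $\theta\le\sqrt2$, and that $1.04(4\sqrt2-2)<4$.

For item 4, assume $\theta>1$. Consider a block of $k$ steps of $T_{\gamma'}$ that starts at distance $D_0\le R$ and ends at distance $D_1>R/2$. With $t=c$, (4) reads $(cD_1-y)^2\le(1-c^2)(D_0^2-D_1^2)$ for some $y\le cR/4$. Thus $D_0^2-D_1^2>R^2/(16(\theta-1))$. There are fewer than $12(\theta-1)$ such blocks. □

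Item 3 applies to Peaceman-Rachford splitting, which need not converge. It also applies to Douglas-Rachford splitting in infinite dimensions, where only weak convergence is guaranteed. Item 4 covers sublinear convergence, where $N$ is infinite.

### A. Tightness

The constant improves near the solution of a quadratic program or a lasso problem.

**Proposition 5:** Suppose that $f,g\in\Gamma_0(\mathbb R^n)$ are piecewise linear-quadratic and that $\mathcal S$ is a single point. Fix $\gamma$ and $\gamma'$. Then, for all small enough $r$ and all $k$,

$$s_k(\gamma')\le\theta\,s_k(\gamma).$$

*Proof.* Center the problem and let $h\in\{f,g\}$. The graph of $\partial h$ is a finite union of polyhedra [13, Prop. 12.30]. So, near the origin, it contains the segment from $0$ to each of its points $(x,a)$. Integrating along this segment gives $h(x)=\frac12\langle x,a\rangle=h^*(a)$.

All pairs met in the proof of Theorem 1 satisfy $\|x\|^2/\gamma+\gamma\|a\|^2\le r^2$, or the same with $\gamma'$. For small $r$, the two brackets in (5) are therefore equal, and (5) vanishes for $c=2/(\sqrt\theta+1/\sqrt\theta)$. Since $\mathcal S$ is a point, Proposition 4 holds for this $c$ by the Cauchy-Schwarz inequality. Thus (4) holds whenever $d_{\gamma'}(z')\le r$. This is all that item 1 of Proposition 2 uses, and here $\Lambda=\theta$. □

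The factor $\theta$ is attained. For $f(x)=\frac12x^2$, $g=0$, and $\alpha=1$, we have $s_1(\gamma)=\max(\gamma,1/\gamma)$.

In general, a larger factor is needed. Let $f=|\cdot|+\iota_{[-1,1]}$, $g=0$, $\alpha=\frac12$, and $r=\infty$. Then $T_\gamma$ is the proximal operator of $\gamma f$, the worst starting point is $1+\gamma$, and

$$\rho_k(\gamma)=\max\Big(0,\ 1-\frac{k\gamma}{1+\gamma}\Big).$$

For $\gamma=1/(k-1)$ we get $s_k(\gamma)=1$, while $s_k(\gamma/\theta)\to2\theta-1$ as $k\to\infty$. So the constant in (7) is optimal within a factor two. We have not determined its exact value.

By Corollary 1, a finite tuning curve satisfies $\phi\le N\le5\phi$, where $\phi(\gamma):=\inf_{\gamma'}\theta(\gamma,\gamma')N(\gamma')$ obeys

$$|\log\phi(\gamma)-\log\phi(\gamma')|\le|\log\gamma-\log\gamma'|.\tag{8}$$

The following converse is proven in Appendix A.

**Theorem 2:** Let $\alpha\in(0,1]$, and let $\phi>0$ satisfy (8) on a compact interval $J\subset(0,\infty)$. For every large enough $n$, there are a strongly convex quadratic $f$ and the indicator function $g$ of a coordinate subspace, in finite dimension, such that

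$$\frac{n\phi(\gamma)}{24\alpha}\le N(\gamma)\le\frac{2n\phi(\gamma)}{\alpha}\qquad\text{for all }\gamma\in J.$$

A tuning curve can therefore have any number of local minima, separated by arbitrarily high peaks, even under the assumptions of [1]. A local search over $\gamma$ can be arbitrarily far from optimal, while the grid of powers of two loses at most a factor four.

### B. Comparison to other results

To our knowledge, the best earlier way to compare step-sizes on a general problem is through the error bound characterization in [9]. A halving time $N$ implies $d_M(z)\le2N\|z-T_Mz\|_M$. For $\alpha<1$, this error bound in turn implies a halving time of order $N^2$. Corollary 1 replaces $N^2$ by $N$ and includes $\alpha=1$. Theorem 3 below shows that no argument valid for all monotone operators can do this.

For quadratic $f$ and $g$, the map $\gamma\mapsto T_\gamma^k$ is holomorphic on the right half-plane, and its values have norm at most one. Proposition 5 then follows from the classical Schwarz-Pick lemma. This suggested $s_k$ and $V_c$, and Theorem 1 can be read as a nonsmooth version of that lemma. We were also guided by Haraux's comparison of damped and undamped oscillations [14], and by the description of undamped saddle-point trajectories in [15].

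## V. METRIC SELECTION

In this section, we allow the shape of the metric to change. The following bound is proven in Appendix B. Its proof uses only that $\partial f$ and $\partial g$ are maximal monotone.

**Proposition 6:** Let $\alpha=\frac12$ and $r=\infty$. Suppose that $(1+\epsilon)^{-1}M\preceq M'\preceq(1+\epsilon)M$ with $\epsilon\in(0,1]$. Then

$$N(M')\le8N(M)+356\,\epsilon^2N(M)^2 .$$

The quadratic term cannot be removed, as the next result shows. For a proof, see Appendix C.

**Theorem 3:** Let $\alpha=\frac12$ and let $n\ge1$ be an integer.

1. There is a finite-dimensional problem, with $f$ a convex quadratic restricted to a subspace and $g$ the indicator function of a coordinate subspace, on which the two-block metrics $M_t=\operatorname{diag}(I,tI)$ satisfy
$$N(M_1)\le18n,\qquad N(M_t)>\frac{(t-1)^2n^2}{50}\quad\text{for all }t\in[\tfrac12,2].$$
2. There are two maximal monotone linear relations on $\mathbb R^4$ that, used in place of $\partial f$ and $\partial g$, give $N(1)\le18n$ and $N(2^{-1/4})>n^2/35$.

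In both examples, Peaceman-Rachford splitting converges linearly when the parameter equals one, and fails to converge for some other value.

A good metric thus keeps its order of performance under relative errors of size $N^{-1/2}$, and in general under no larger ones. With two penalty parameters, no grid of fixed resolution gives a guarantee like that of Corollary 1.

## VI. ADMM AND HEURISTIC PARAMETER SELECTION

Relaxed ADMM for minimizing $f(x)+g(Ax)$ is the iteration (2) applied to the dual functions $f^*(-A^T\cdot)$ and $g^*$, with $\gamma$ as the penalty parameter [3], [1, Sec. V]. Theorem 1 and Corollary 1 therefore hold for ADMM whenever the Lagrangian has a saddle point. No rank assumption on $A$ is needed.

Coupling also explains the heuristic in [1, Sec. VI]. Let $f$ be a convex quadratic on $\mathbb R^n$ plus the indicator function of an affine set. If the primal function has this form, then so does the dual one. After centering,

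$$f(x)=\tfrac12x^TQx+\iota_{\mathcal V}(x),$$

where $\mathcal V$ is a subspace and $Q\succeq0$ has range in $\mathcal V$. Assume $Q\ne0$, and let $\lambda_+$ and $\lambda_-$ be its largest and smallest nonzero eigenvalues. The heuristic selects $\gamma^\star=1/\sqrt{\lambda_+\lambda_-}$ and minimizes the pseudo condition number $\kappa=\lambda_+/\lambda_-$.

Let $\tilde f$ be obtained by replacing every nonzero eigenvalue of $Q$ by $1/\gamma^\star$. It has pseudo condition number one.

**Proposition 7:** Let $s_k,N$ refer to the centered problem $(f,g)$ and $\tilde s_k,\tilde N$ to $(\tilde f,g)$, both with step-size $\gamma^\star$. Then, for every $g$, $\alpha$, $r$, and $k$,

$$\frac{\tilde s_k}{\sqrt\kappa}\le s_k\le\sqrt\kappa\,\tilde s_k,\qquad\frac{\tilde N}{2\sqrt\kappa}\le N\le2\sqrt\kappa\,\tilde N .$$

*Proof.* We have $\mathcal S=\{(x,u)\mid f(x)=g(x)=f^*(u)=g^*(-u)=0\}$. Both $f$ and $\tilde f$ vanish exactly on $\mathcal V\cap\ker Q$, and both conjugates vanish exactly on $\mathcal V^\perp$. So the two problems have the same fixed-points, and centering at another solution changes neither $f$ nor $\tilde f$.

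The reflections of $f$ and $\tilde f$ are diagonal in a common orthonormal basis. They agree on $\mathcal V\cap\ker Q$ and on $\mathcal V^\perp$, where they equal $1$ and $-1$. In each remaining coordinate they equal $\mu$ and $0$, where $|\mu|\le\bar\mu:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Put $c^2=1-\bar\mu^2$. By (3), $V_c(\mu w,0)\le V_c(w,w')$. So this pair of reflections does not increase $V_c$.

Next, note that

$$V_c(w,w')=c\|w-w'\|^2+(1-c)\big(\|w\|^2+\|w'\|^2\big).$$

This shows that the common reflection of $g$, which is nonexpansive and fixes $0$, does not increase $V_c$. It also gives the conclusion of Proposition 4, since the distance to the common fixed-point set is 1-Lipschitz and vanishes at $0$.

The proof of Theorem 1 now shows that each iteration is $c$-coupled to the other. Here $\Lambda=\sqrt\kappa$, and $\lceil1.04\Lambda\rceil\le2\Lambda$. □

If $Q\succ0$ and $\alpha=1$, then $\tilde s_1=1$, and we recover the rate of [1] for quadratic $f$. In general, $\sqrt\kappa$ bounds the whole effect of the spread of the nonzero eigenvalues. The remaining factor $\tilde N$ also depends on the metric, and the heuristic does not control it.

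## VII. CONCLUSIONS

We have characterized, up to scale and universal constants, how the iteration count of Douglas-Rachford splitting and ADMM on a fixed convex problem can depend on the step-size. The curve is 1-Lipschitz on logarithmic axes and otherwise arbitrary. A step-size therefore only needs to be right within a constant factor, while a metric may need relative accuracy $N^{-1/2}$.

## APPENDIX A: PROOF OF THEOREM 2

Our examples are direct sums of problems of the form

$$f(x_1,x_2)=\tfrac12x_1^TPx_1+\tfrac1{2q}\|x_2+Cx_1\|^2,\qquad g=\iota_{\{x_2=0\}},\tag{9}$$

with $P\succeq0$, $q\ge0$, and $C$ invertible. For $q=0$, the second term means the constraint $x_2+Cx_1=0$.

We write the iteration using a partial inverse [16]. The inclusion $a\in\partial f(x)$ is equivalent to $(a_1,x_2)=Gv$, where

$$v=(x_1,a_2),\qquad G=\begin{bmatrix}P&C^T\\-C&qI\end{bmatrix}.$$

For $\gamma=1$ we have $R_g=\operatorname{diag}(I,-I)$. So $z=x+a=(I+G)v$ and $R_gR_fz=(I-G)v$. Hence

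$$T=\big(I+(1-2\alpha)G\big)(I+G)^{-1}.\tag{10}$$

A general step-size replaces $(P,q)$ by $(\gamma P,q/\gamma)$. Since $G$ is invertible, $0$ is the only fixed-point, and $\rho_k=\|T^k\|$ for every $r$. The halving time of a direct sum is the largest halving time of its blocks.

*One block.* Let $P=p>0$, $q>0$, and $C=\omega$ be scalars. Put $\tau=p+q$ and $\Delta=pq+\omega^2$, and suppose that

$$\tau\le\omega,\qquad\Delta\le\tau\le\tfrac1{12}.\tag{11}$$

The matrix $G-\frac\tau2I$ is skew-adjoint in the inner product given by

$$W=\begin{bmatrix}\omega&(p-q)/2\\(p-q)/2&\omega\end{bmatrix},$$

and $W$ has condition number at most 3. So $T$ is normal in this inner product, with conjugate eigenvalues $\lambda,\bar\lambda$, and $|\lambda|^k\le\|T^k\|\le\sqrt3\,|\lambda|^k$. By (10) and (11),

$$1-|\lambda|^2=\frac{2\alpha\tau+4\alpha(1-\alpha)\Delta}{1+\tau+\Delta}\in\Big[\tfrac{12}7\alpha\tau,\ 6\alpha\tau\Big].$$

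Thus $1-6\alpha\tau k\le\|T^k\|^2\le3e^{-12\alpha\tau k/7}$, which gives

$$\frac1{8\alpha\tau}\le N\le\Big\lceil\frac{7\ln12}{12\alpha\tau}\Big\rceil\le\frac2{\alpha\tau}.\tag{12}$$

*The direct sum.* Choose finitely many $\gamma_j\in J$ such that each $\gamma\in J$ has $\theta(\gamma,\gamma_j)\le\sqrt2$ for some $j$. Let block $j$ have

$$p_j=\frac1{n\phi(\gamma_j)\gamma_j},\qquad q_j=\frac{\gamma_j}{n\phi(\gamma_j)},\qquad\omega=n^{-3/4}.$$

At step-size $\gamma$, with $\theta_j=\theta(\gamma,\gamma_j)$, this block has $\tau_j=(\theta_j+\theta_j^{-1})/(n\phi(\gamma_j))$. Uniformly on $J$, $\tau_j$ is of order $n^{-1}$ and $\Delta_j$ is of order $n^{-3/2}$. So (11) holds for large $n$.

By (8), $1/\tau_j\le n\phi(\gamma)$ for all $j$. If $\theta_j\le\sqrt2$, then also $1/\tau_j\ge n\phi(\gamma)/(\theta_j^2+1)\ge n\phi(\gamma)/3$. The result follows from (12). □

## APPENDIX B: PROOF OF PROPOSITION 6

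Let $\theta=1+\epsilon$, $N=N(M)<\infty$, and $E=M^{-1}-M'^{-1}$. The operator $W=M^{-1/2}M'M^{-1/2}$ has spectrum in $[1/\theta,\theta]$. Therefore

$$\|Ev\|_M\le\|W^{1/2}-W^{-1/2}\|\,\|v\|_{M'^{-1}}\le\frac\epsilon{\sqrt\theta}\|v\|_{M'^{-1}}.\tag{13}$$

Define $\Phi(x+M'^{-1}a)=x+M^{-1}a$ for $a\in\partial f(x)$. For scalar metrics, this is the relocation map of [17]. It is a bijection of $\mathcal H$ that maps the fixed-points of $T_{M'}$ onto those of $T_M$. A difference $(\Delta x,\Delta a)$ of two points in the graph of $\partial f$ satisfies

$$\|\Delta x+M^{-1}\Delta a\|_M^2=\|\Delta x\|_M^2+2\langle\Delta x,\Delta a\rangle+\|\Delta a\|_{M^{-1}}^2,\tag{14}$$

with all three terms nonnegative. The same holds for $M'$. So $\Phi$ and $\Phi^{-1}$ are $\sqrt\theta$-Lipschitz between the two norms.

Let $z_j'$ be a trajectory of $T_{M'}$. There are $a_j\in\partial f(x_j)$ and $b_j\in\partial g(y_j)$ with

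$$z_j'=x_j+M'^{-1}a_j,\qquad a_j+b_j=M'(x_j-y_j),\qquad z'_{j+1}=z_j'+y_j-x_j .$$

Put $z_j=\Phi z_j'$, $\ell_j=\|z'_{j+1}-z_j'\|_{M'}$, and $\hat y_j=\mathrm{prox}_g^M(x_j-M^{-1}a_j)$. Then

$$z_{j+1}-T_Mz_j=E(a_{j+1}-a_j)+y_j-\hat y_j .$$

By (14) for $M'$, we have $\|a_{j+1}-a_j\|_{M'^{-1}}\le\ell_j$. Since $y_j=\mathrm{prox}_g^M(y_j+M^{-1}b_j)$, we have $\|y_j-\hat y_j\|_M\le\|E(a_j+b_j)\|_M$, where $\|a_j+b_j\|_{M'^{-1}}=\ell_j$. So (13) gives

$$\|z_{j+1}-T_Mz_j\|_M\le2\epsilon\,\ell_j/\sqrt\theta .$$

Let $D=d_{M'}(z_0')>0$ and $d_{M'}(z'_{2N})=pD$. Since $T_{M'}$ is firmly nonexpansive, $\sum_{j<2N}\ell_j^2\le(1-p^2)D^2$. Since $T_M$ is nonexpansive and $\rho_{2N}(M)\le\frac14$,

$$pD\le\sqrt\theta\,d_M(z_{2N})\le\frac{\sqrt\theta}4\,d_M(z_0)+2\epsilon\sum_{j<2N}\ell_j\le\Big(\frac12+2\epsilon\sqrt{2N(1-p^2)}\Big)D .$$

Either $p\le\frac34$, or $1-p^2\ge1/(128\epsilon^2N)$. Hence $\rho_{2N}(M')^2\le1-1/K$ with $K=\max(\frac{16}7,128\epsilon^2N)$. It follows that

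$$N(M')\le2N\lceil K\ln4\rceil\le2N(4+178\epsilon^2N).\qquad\square$$

## APPENDIX C: PROOF OF THEOREM 3

The examples consist of two oscillators that share one damper. Both are damped when their frequencies differ. When the frequencies agree, one mode escapes the damper.

Fix $\tau\in[\frac12,2]\setminus\{1\}$ and put

$$\delta=\frac1n,\qquad\eta=\frac{\sqrt\tau-1}{\sqrt\tau+1},\qquad\omega=\frac\delta\eta .$$

Then $|\eta|<\frac14$ and $\omega+\delta=\sqrt\tau(\omega-\delta)$. Consider (9) on $\mathbb R^2\times\mathbb R^2$ with

$$q=0,\qquad P=\delta\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad C=\operatorname{diag}(\omega+\delta,\ \omega-\delta).$$

By (10), $T=(I+G)^{-1}$.

*Step 1: This block has $N\le18n$.* For $v\in\mathbb R^4$, let $y=(v_1+v_2,\ v_3+v_4,\ v_1-v_2,\ v_3-v_4)$, so that $\|y\|^2=2\|v\|^2$. The flow $\dot v=-Gv$ reads

$$\begin{aligned}\dot y_1&=-2\delta y_1-\omega y_2-\delta y_4,&\dot y_2&=\omega y_1+\delta y_3,\\ \dot y_3&=-\omega y_4-\delta y_2,&\dot y_4&=\omega y_3+\delta y_1 .\end{aligned}$$

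Let $L(v)=3\|y\|^2+y_1y_4-y_2y_3+2\eta y_1y_2$. Then $2\|y\|^2\le L\le4\|y\|^2$, and along the flow

$$\dot L/\delta=-9y_1^2-y_2^2-y_3^2-y_4^2-2y_1y_4+2\eta(y_1y_3-y_2y_4-2y_1y_2).$$

The four cross terms are bounded, in order, by

$$4y_1^2+\tfrac14y_4^2,\qquad\tfrac14(y_1^2+y_3^2),\qquad\tfrac14(y_2^2+y_4^2),\qquad y_1^2+\tfrac14y_2^2 .$$

So $\dot L\le-\frac\delta2\|y\|^2\le-\frac\delta8L$. If $v=Tz$, then $z=v+Gv$ and

$$L(z)=L(v)-\dot L(v)+L(Gv)\ge(1+\delta/8)L(v).$$

Hence $\|T^{18n}\|^2\le2\big(1+\frac1{8n}\big)^{-18n}\le2(9/8)^{-18}<\frac14$. The bound on $\dot L$ also shows that the eigenvalues of $G$ have positive real part. So (10) converges linearly for $\alpha=1$ as well.

*Step 2: Equal frequencies.* Suppose instead that $P$ has rank one and $C=\nu I$. Then $\ker P\times\ker P$ is invariant under $G$, with eigenvalues $\pm i\nu$. For $\alpha=\frac12$ this gives $\|T^k\|^2\ge(1+\nu^2)^{-k}$, and so $N>1/\nu^2$. For $\alpha=1$, (10) has eigenvalues of modulus one that differ from one, so the iteration does not converge.

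*Step 3: Proof of item 1.* Give the block the metric $M_t=\operatorname{diag}(1,1,1,t)$. The change of variables $x\mapsto M_t^{1/2}x$ reduces this to the Euclidean metric, with $C$ replaced by $\operatorname{diag}(\omega+\delta,\sqrt t(\omega-\delta))$. At $t=\tau$, Step 2 applies with $\nu=\omega+\delta$. Thus

$$N(M_\tau)>\frac{n^2(\tau-1)^2}{4\tau(\sqrt\tau+1)^2}>\frac{n^2(\tau-1)^2}{50}.$$

Each $\|T^k\|$ is continuous in $t$, so $N(M_t)$ is lower semicontinuous. This block therefore satisfies $N(M_t)>n^2(t-1)^2/50$ for all $t$ in a neighborhood of $\tau$. Near $t=1$, every block satisfies this inequality because $N\ge1$.

By compactness, finitely many of these neighborhoods cover $[\frac12,2]$. The direct sum of the corresponding blocks satisfies the lower bound on the whole interval. By Step 1, it has $N(M_1)\le18n$.

*Step 4: Proof of item 2.* Take $\tau=2$. Let $\Pi$ project onto the first and third coordinates, and let $\Pi'=I-\Pi$. Replace $\partial g$ by the normal cone of the range of $\Pi$. Replace $\partial f$ by the partial inverse of $G$ with graph

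$$\{(\Pi v+\Pi'Gv,\ \Pi Gv+\Pi'v)\mid v\in\mathbb R^4\},$$

which is maximal monotone [16].

At step-size $\gamma$, the computation that led to (10) gives (10) with $G$ replaced by

$$(\gamma\Pi+\Pi')\,G\,(\Pi+\gamma\Pi')^{-1}=DGD,\qquad D=\gamma^{1/2}\Pi+\gamma^{-1/2}\Pi' .$$

For $\gamma=1$, Step 1 applies. For $\gamma=2^{-1/4}$, the matrix $DGD$ has the form of Step 2 with $\nu^2=\omega^2-\delta^2<35/n^2$. □
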